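# Approximation schemes for optimal experimental design with travel costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation algorithms for budget-constrained experimental design assume that the costs of experiments add up. When the data are collected by a vehicle, the main cost is instead the length of its route. We give the first polynomial-time approximation scheme for this problem at large budgets. It applies to planar road networks, to all networks that exclude a fixed minor, and to the Euclidean plane. It covers the D-, A- and E-criteria and every other information function, with the number $d$ of parameters part of the input. For fixed accuracy, the budget need only be a constant multiple of the worst-case cost of performing $d$ experiments. In the plane, this is a route of $O(\sqrt d)$ diameters. Without a condition of this order, no positive approximation ratio is possible. The main step is a rounding theorem: on a planar network, any probability distribution over routes can be replaced by a single route that collects nearly the expected information in every direction, at an optimal additive cost. This fails on general networks, where we obtain the ratio $1-e^{-1/2}-\epsilon$.

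## 1 Introduction

In optimal experimental design, one decides which observations to collect so that a statistical model can be estimated as precisely as possible. Wang, Xie & Ryzhov (2024) studied the case where each experiment has its own cost, and proved guarantees once the budget exceeds a threshold. In field work, however, most of the budget is spent on moving between sites. Examples include post-earthquake inspection (Wang et al. 2025), ocean monitoring (Pauphilet & Song 2025) and robotic sensing (Ott et al. 2024). The cost of an experiment then depends on which others are selected. Charging each one for a round trip can overstate the cost by an unbounded factor, so results for additive costs do not apply.

Let $G=(V,E)$ be a connected undirected network with edge lengths $\ell\ge0$ and a depot $o$. Experiment $i\in[n]$ is located at a vertex $u_i$, costs $c_i\geq 0$, and supplies a $d\times d$ information matrix $\boldsymbol A_i\succeq0$. In linear regression, $\boldsymbol A_i=\boldsymbol v_i\boldsymbol v_i^\top$. A matrix $\boldsymbol A_0\succeq0$, possibly zero, represents prior information. Each experiment counts once; repetition is modeled by listing copies.

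A *plan* $(S,W)$ consists of a set $S\subseteq[n]$ and a closed walk $W$ through $o$ that visits $u_i$ for all $i\in S$. Write $\boldsymbol X_S=\sum_{i\in S}\boldsymbol A_i$ and $\operatorname{cost}(S,W)=\ell(W)+c(S)$. The problem is

$$\mathrm{OPT}=\max\{\phi(\boldsymbol A_0+\boldsymbol X_S):\ \operatorname{cost}(S,W)\le B\}.\tag{1}$$

Here $\phi$ is an *information function* (Pukelsheim 2006): it is nonnegative, concave, monotone in the semidefinite order, and positively homogeneous of degree one. The choice $\phi=\det^{1/d}$ gives D-optimal orienteering. The choices $1/\operatorname{tr}(\boldsymbol X^{-1})$ and $\lambda_{\min}(\boldsymbol X)$ give the A- and E-criteria. We assume that $\boldsymbol A_0+\boldsymbol X_{[n]}$ is nonsingular and has positive value.

Two quantities determine our thresholds. The first is the worst-case cost of $m$ experiments,

$$\Delta(m)=m\,c_{\max}+\max_{U\subseteq V,\ |U|\le m}\operatorname{tour}(U),$$

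where $\operatorname{tour}(U)$ is the length of a shortest closed walk through $U\cup\{o\}$. A fractional $m$ is rounded up. Note that $\Delta(jm)\le j\Delta(m)$ for positive integers $j$. The second is the effective dimension

$$\kappa=\max\big\{1,\ \operatorname{tr}\big((\boldsymbol A_0+\boldsymbol X_{[n]})^{-1}\boldsymbol X_{[n]}\big)\big\}\le d.$$

Without a prior, $\kappa=d$. With one, as in Gaussian process regression, it can be much smaller.

**Table 1:** Polynomial-time guarantees for (1). Here $C$ is an absolute constant, $C_r$ depends only on $r$, and $D$ is the diameter of the sites and the depot.

| Network | Approximation ratio | Threshold for $B$ | Statement |
|---|---|---|---|
| Planar | $1-\epsilon$ | $C\Delta(\kappa/\epsilon^2)/\epsilon$ | Theorem 2 |
| Euclidean plane | $1-\epsilon$ | $C(D\sqrt\kappa/\epsilon^2+c_{\max}\kappa/\epsilon^3)$ | Corollary 1 |
| $K_r$-minor-free | $1-\epsilon$ | $C_r\Delta(\kappa/\epsilon^2)/\epsilon^2$ | Theorem 2 |
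| Arbitrary | $1-e^{-1/2}-\epsilon$ | $C\Delta(\kappa/\epsilon^4)/\epsilon$ | Theorem 3 |
| Planar | any positive ratio is NP-hard | $\Delta(d)/2$ | Proposition 3 |
| No travel | $1-O(\epsilon)$ | $15c_{\max}d/\epsilon^2$ | Lau & Zhou (2020) |

Table 1 lists the results. The budget is never exceeded, and the thresholds have no explicit dependence on $n$. For example, visiting $n$ evenly spread sites in a unit square takes length $\Theta(\sqrt n)$, while our scheme already applies at length $O_\epsilon(\sqrt d)$.

These results rest on a near-convexity property of routes (Theorem 1). Given any random plan on a planar network, we find a single plan whose information matrix dominates $1-\epsilon$ times the expected one. Its cost exceeds the expected cost by $O(\Delta(\kappa/\epsilon^2))$, however long the routes are. Sampling pieces of the routes independently does not achieve this, because different routes share sites and a site visited twice counts once. We instead overlay two routes, cut the overlay into regions, and switch from one route to the other inside one region. Near-convexity then reduces (1) to routing with linear rewards.

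Section 2 discusses earlier work. Section 3 develops the local search, and Section 4 applies it to planar and minor-free networks. Section 5 derives the approximation scheme, Section 6 treats arbitrary networks, Section 7 gives lower bounds, and Section 8 concludes. Technical proofs are in the Appendix. Running times count operations on real numbers, including square roots, logarithms, and evaluations of $\phi$ and a supergradient.

## 2 Literature review

For a cardinality constraint, Madan et al. (2019) and Allen-Zhu et al. (2021) obtained $(1-\epsilon)$-approximations at large sample sizes. Dereziński et al. (2020) replaced $d$ by an effective dimension in Bayesian design. For additive costs, the closest result to ours is the spectral rounding theorem of Lau & Zhou (2020). It dominates a fractional design $\boldsymbol x$ at cost $(1+6\epsilon)\boldsymbol c^\top\boldsymbol x+15dc_{\max}/\epsilon$. Lau & Zhou (2022) lowered the threshold for the D- and A-criteria, and Wang, Xie & Ryzhov (2024) introduced interchanges of packs of experiments. When there is no travel, the best of these thresholds depend on $\epsilon$ more mildly than ours.

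For design with routing, Wang et al. (2025) and Pauphilet & Song (2025) developed discrete optimization methods. Ott et al. (2024) gave a heuristic and a convex bound. Mutný et al. (2023) optimized over distributions of trajectories, which are realized over many trips. Submodular orienteering (Chekuri & Pál 2005, Singh et al. 2009, Rohwedder 2026) gives nonconstant multiplicative guarantees for objectives such as $\log\det(\boldsymbol I+\boldsymbol X_S)$. These imply no ratio for $\det^{1/d}$, and the A- and E-criteria are not submodular. We know of no earlier constant ratio for (1) at any comparable threshold.

When $d=1$ and $\boldsymbol c=0$, problem (1) is ordinary orienteering, which has a $(1/2-\epsilon)$-approximation (Chekuri et al. 2012). We use algorithms for its minimization version, the $k$-TSP, as black boxes (Garg 2005, Le 2026).

Several ingredients of our proof come from elsewhere. Lemma 2 is a matrix version of Lemma 4 of Wang, Xie & Ryzhov (2024). Shifted spectral barriers go back to Batson et al. (2012). Chan & Har-Peled (2012) and Mustafa & Ray (2010) analyzed local search by separating the overlay of two solutions. Patching a tour along a boundary is central to Arora (1998). Our contribution is to choose the regions by statistical leverage, and to find a potential that pays for all the patching with one additive term.

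## 3 Local search with packs of routes

A *mixture* is a random plan $(R,W')$, given as an explicit list of plans and their probabilities. We write

$$x_i=\mathbb P[i\in R],\qquad \bar{\boldsymbol X}=\sum_ix_i\boldsymbol A_i,\qquad \boldsymbol H=\boldsymbol A_0+\bar{\boldsymbol X},\qquad \bar C=\mathbb E\operatorname{cost}(R,W').$$

Given $\epsilon\in(0,1)$, we seek a plan of cost close to $\bar C$ that satisfies

$$\boldsymbol A_0+\boldsymbol X_S\succeq(1-\epsilon)\boldsymbol H.\tag{2}$$

The only properties of $\kappa$ that we use are $\kappa\geq1$ and $\operatorname{tr}(\boldsymbol H^\dagger\bar{\boldsymbol X})\le\kappa$. The latter holds because $\operatorname{tr}((\boldsymbol A_0+\boldsymbol X)^{\dagger}\boldsymbol X)$ is monotone in $\boldsymbol X$. Indeed, for $\boldsymbol A_0\succ0$ it equals $d-\operatorname{tr}((\boldsymbol A_0+\boldsymbol X)^{-1}\boldsymbol A_0)$, and the general case follows by adding $\delta\boldsymbol I$ to $\boldsymbol A_0$ and letting $\delta\to0$.

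### 3.1 Divisions

Consider two plans $(S,W)$ and $(R,W')$. A *division* partitions the experiments of $S\cup R$, together with the edges used by $W$ or $W'$, into *packs*. A pack *touches* the endpoints of its edges and the locations of its experiments. Its *boundary* consists of the vertices touched both by it and by another pack.

Each pack $P$ comes with a *connector* $T_P$, a connected subgraph of $G$ containing $o$ and the boundary of $P$. We write $\ell(W\cap P)$ for the length that $W$ spends on edges of $P$, counting multiplicity.

**Lemma 1.** For each pack $P$, one can construct a plan with experiments $(S\setminus P)\cup(R\cap P)$ and walk length at most
$$\ell(W)-\ell(W\cap P)+\ell(W'\cap P)+2\ell(T_P).$$

**Definition 1.** Let $w>0$ and $\gamma\in[0,1/2]$. The network is *$(w,\gamma)$-divisible* if every vertex is within distance $w$ of $o$ and the following holds. Given two plans and weights $\omega_i\in[0,1]$ on $S\cup R$ with total $\Omega$, one can compute in polynomial time a division whose packs have weight at most 3 and satisfy

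$$\sum_P2\ell(T_P)\le w\,\Omega+\gamma\big(\ell(W)+\ell(W')\big).\tag{3}$$

For the rest of this section, the network is $(w,\gamma)$-divisible and $c_{\max}\le w$. A *detour* adds one experiment by a round trip from $o$. It has length at most $2w$ and total cost at most $3w$.

### 3.2 Local search algorithm

*Problem setting.* Discard the experiments with $x_i=0$, restrict to the range of $\boldsymbol H$, and change coordinates so that $\boldsymbol H=\boldsymbol I$. Set

$$\eta=\epsilon/32,\qquad\theta=\epsilon/2=16\eta,\qquad\mu=w/\eta^2,\qquad\sigma=w/(|E|+n).$$

Call $i$ *large* if $\operatorname{tr}\boldsymbol A_i>\epsilon\eta$. Let $y_i=\min\{1,x_i\operatorname{tr}\boldsymbol A_i/(\epsilon\eta)\}$ for large $i$, and $y_i=x_i$ otherwise. A large experiment with $y_i=1$ is *mandatory*. Define $\boldsymbol M_i=0$ for mandatory $i$, and $\boldsymbol M_i=x_i\boldsymbol A_i/(\epsilon y_i)$ otherwise. With $a_i=\operatorname{tr}\boldsymbol M_i$ and $\bar{\boldsymbol M}=\sum_iy_i\boldsymbol M_i$, we have

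$$a_i\le\eta,\quad \epsilon\boldsymbol M_i\preceq\boldsymbol A_i,\quad\bar{\boldsymbol M}\preceq\frac{\boldsymbol I}\epsilon,\quad\operatorname{tr}\bar{\boldsymbol M}\le\frac\kappa\epsilon,\quad\sum_{i\text{ large}}y_i\le\frac{32\kappa}{\epsilon^2}.\tag{4}$$

We next raise the marginals of the mixture from $\boldsymbol x$ to $\boldsymbol y$. Draw one independent uniform $\xi\in[0,1]$, and add each $i\notin R$ with $\xi<(y_i-x_i)/(1-x_i)$ by a detour. The list of plans grows by a factor of at most $n+1$. By (4), the expected cost becomes $\bar C'\le\bar C+96w\kappa/\epsilon^2$. From now on, $(R,W')$ denotes this modified mixture.

*Potential function.* Let

$$\boldsymbol Z_S=\boldsymbol I+\sum_{i\in S}\boldsymbol M_i-\bar{\boldsymbol M},\qquad\Phi(S,W)=\operatorname{cost}(S,W)+\mu\big[(1+\theta)a(S)-\log\det\boldsymbol Z_S\big],$$

with $\Phi=+\infty$ unless $\boldsymbol Z_S\succ0$. The logarithm is a barrier that enforces (2). The term $a(S)$ discourages surplus information, which is what allows $\kappa$ to replace $d$.

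The *leverage* of experiment $i$ is $\tau_i=\operatorname{tr}(\boldsymbol Z_S^{-1}\boldsymbol M_i)$. Call $i$ *light* if $\tau_i\le4\eta$, and *heavy* otherwise.

*Interchange rules.* An *insertion* adds one experiment by a detour. For a *pack interchange*, take a plan $(R,W')$ from the mixture and compute a division of it and the current plan. Use the weights $\omega_i=\tau_i/(4\eta)$ for light $i$ and $\omega_i=0$ for heavy $i$. Apply Lemma 1 to one pack, then restore by detours any heavy experiments that were removed.

*Initialization and stopping criterion.* We start with all experiments and stop when no move lowers $\Phi$ by more than $\sigma$.

> **Algorithm 1** Rounding a mixture of plans
>
> 1. Compute $\boldsymbol y$, the matrices $\boldsymbol M_i$, and the modified mixture.
> 2. Let $(S,W)$ perform every remaining experiment by a detour.
> 3. Evaluate every insertion. For each plan of the mixture, compute one division and evaluate the interchange of each of its packs.
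> 4. If some move lowers $\Phi$ by more than $\sigma$, make it, delete pairs of edge traversals until each edge is used at most twice, and return to step 3.
> 5. Add the missing mandatory experiments by detours and return the plan.

**Proposition 1.** Algorithm 1 makes $O(n(|E|+n)/\epsilon)$ moves, and its output satisfies (2).

*Proof.* Initially $\boldsymbol Z_S\succeq\boldsymbol I$, so $\Phi\le3wn+\frac32\mu\eta n=O(wn/\epsilon)$. At all times $\Phi\ge0$, because $\log\det\boldsymbol Z_S\le\operatorname{tr}(\boldsymbol Z_S-\boldsymbol I)\le a(S)$. This bounds the number of moves.

Since $\Phi$ stays finite, $\boldsymbol Z_S\succ0$ throughout. By (4), the information collected by the output dominates
$$\epsilon\sum_{i\in S}\boldsymbol M_i+\sum_{i\text{ mandatory}}\boldsymbol A_i\ \succeq\ \epsilon\bar{\boldsymbol M}-\epsilon\boldsymbol I+\sum_{i\text{ mandatory}}x_i\boldsymbol A_i\ =\ \bar{\boldsymbol X}-\epsilon\boldsymbol I.$$
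Adding $\boldsymbol A_0$ gives (2). □

### 3.3 Local optimality and cost guarantee

**Lemma 2.** Let $\boldsymbol Z\succ0$ and $\boldsymbol P,\boldsymbol Q\succeq0$. Put $s=\operatorname{tr}(\boldsymbol Z^{-1}\boldsymbol P)$ and $t=\operatorname{tr}(\boldsymbol Z^{-1}\boldsymbol Q)$. If $s<1$, then $\boldsymbol Z-\boldsymbol P\succ0$ and
$$\det(\boldsymbol Z-\boldsymbol P+\boldsymbol Q)\ge(1-s)(1+t)\det\boldsymbol Z.$$

**Proposition 2.** The output of Algorithm 1 costs at most $(1+4\gamma)\bar C+O(w\kappa/\epsilon^2)$.

*Proof.* Let $(S,W)$ be the plan before step 5, and let $\boldsymbol Z=\boldsymbol Z_S$.

*Step 1: Unselected experiments are light.* By Lemma 2, inserting $j\notin S$ changes $\Phi$ by at most $3w+\frac32\mu\eta-\mu\log(1+\tau_j)$. The change is at least $-\sigma\geq-w$. Hence $\log(1+\tau_j)\le4\eta^2+\frac32\eta\le2\eta$, and so $\tau_j\le4\eta$.

*Step 2: One pack.* Fix a plan $(R,W')$ of the mixture and a pack $P$ of its division. Let $I$ and $K$ be the light and heavy experiments of $P\cap(S\setminus R)$, respectively, and let $J=P\cap(R\setminus S)$. The interchange removes $I$, adds $J$, and keeps $K$ by detours.

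By Step 1, all of $J$ is light. The pack has weight at most 3, so $\tau(I),\tau(J)\le12\eta<1/2$. On $[0,1/2]$ we have $\log(1+t)\ge t-t^2$ and $\log(1-s)\ge-s-s^2$. By Lemma 2, the new matrix is positive definite, and its log-determinant exceeds $\log\det\boldsymbol Z$ by at least
$$(1-12\eta)\tau(J)-(1+12\eta)\tau(I).$$

Define
$$g_i^+=c_i+\mu(1+\theta)a_i-\mu(1-12\eta)\tau_i,\qquad g_i^-=-c_i-\mu(1+\theta)a_i+\mu(1+12\eta)\tau_i.$$
The change in $\Phi$ is then at most
$$\ell(W'\cap P)-\ell(W\cap P)+2\ell(T_P)+g^+(J)+g^-(I)+2w|K|.$$
For heavy $i$, we have $g_i^-\ge-w-\frac32\mu\eta+4\mu\eta\ge2w$. For all $i$, and in particular for $i\in S\cap R$, we have $g_i^++g_i^-\ge0$. Local optimality therefore gives

$$-\sigma\le\ell(W'\cap P)-\ell(W\cap P)+2\ell(T_P)+g^+(R\cap P)+g^-(S\cap P).\tag{5}$$

*Step 3: Summing over packs.* There are at most $|E|+n$ nonempty packs. Also,
$$w\Omega\le\frac{w}{4\eta}\big(\tau(S)+\tau(R)\big)\le\mu\eta\big(\tau(S)+\tau(R)\big).$$
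Summing (5) and using (3), we obtain

$$\begin{aligned}(1-\gamma)\operatorname{cost}(S,W)\le{}&(1+\gamma)\operatorname{cost}(R,W')+w\\&+\mu\big[(1+\theta)(a(R)-a(S))+(1+13\eta)\tau(S)-(1-13\eta)\tau(R)\big].\end{aligned}\tag{6}$$

*Step 4: Averaging over the mixture.* The leverages do not depend on $R$. Hence $\mathbb E\,a(R)=\operatorname{tr}\bar{\boldsymbol M}$ and $\bar\tau:=\mathbb E\,\tau(R)=\operatorname{tr}(\boldsymbol Z^{-1}\bar{\boldsymbol M})$. Since $13\eta\le\theta$, the expectation of the bracket in (6) is at most

$$(1+\theta)\big[\operatorname{tr}\bar{\boldsymbol M}-a(S)+\tau(S)-\bar\tau\big]+2\theta\bar\tau.\tag{7}$$

By the definition of $\boldsymbol Z$,
$$\operatorname{tr}\bar{\boldsymbol M}-a(S)=\operatorname{tr}(\boldsymbol I-\boldsymbol Z),\qquad\tau(S)-\bar\tau=\operatorname{tr}(\boldsymbol I-\boldsymbol Z^{-1}).$$
So the bracket in (7) equals $-\operatorname{tr}\boldsymbol\Gamma$, where $\boldsymbol\Gamma=\boldsymbol Z+\boldsymbol Z^{-1}-2\boldsymbol I\succeq0$. Moreover $\boldsymbol Z^{-1}\preceq2\boldsymbol I+\boldsymbol\Gamma$, so (4) gives
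$$2\theta\bar\tau=\epsilon\operatorname{tr}(\boldsymbol Z^{-1}\bar{\boldsymbol M})\le2\kappa+\operatorname{tr}\boldsymbol\Gamma.$$
Thus (7) is at most $2\kappa$, and
$$(1-\gamma)\operatorname{cost}(S,W)\le(1+\gamma)\bar C'+w+2\mu\kappa.$$
Finally, $(1+\gamma)/(1-\gamma)\le1+4\gamma$, and step 5 costs at most $96w\kappa/\epsilon^2$ by (4). □

## 4 Planar and minor-free networks

Proposition 2 pays for about $\kappa/\epsilon^2$ trips to the depot. We make these trips short by first paying for a backbone.

**Lemma 3.** For any integer $m\ge1$, one can find a subgraph of length at most $\Delta(m)$ with the following property. After its edge lengths are set to zero, every vertex is within distance $h=\Delta(m)/m$ of $o$. Any plan for the modified lengths can be converted to one for the original lengths, with the same experiments, at extra cost at most $2\Delta(m)$.

Note that $c_{\max}\le h$. We may assume $h>0$, since otherwise all experiments are free. The next two lemmas supply the divisions.

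**Lemma 4.** A planar network with every vertex within distance $h$ of $o$ is $(12h,0)$-divisible.

**Lemma 5.** For fixed $r\geq3$ and any $\gamma\in(0,1/2]$, a $K_r$-minor-free network with every vertex within distance $h$ of $o$ is $(O_r(h/\gamma),\gamma)$-divisible.

**Theorem 1.** Let a mixture and $\epsilon\in(0,1)$ be given, and put $\Delta=\Delta(\kappa/\epsilon^2)$. One can compute in polynomial time a plan $(S,W)$ such that
$$\boldsymbol A_0+\boldsymbol X_S\succeq(1-\epsilon)(\boldsymbol A_0+\bar{\boldsymbol X})$$
and

(i) $\operatorname{cost}(S,W)\le\bar C+O(\Delta)$, if $G$ is planar;

(ii) $\operatorname{cost}(S,W)\le\bar C+O_r\big(\Delta+\sqrt{\bar C\Delta}\big)$, if $G$ is $K_r$-minor-free.

*Proof.* Apply Lemma 3 with $m=\lceil\kappa/\epsilon^2\rceil$. This leaves the graph unchanged, does not increase $\bar C$, and gives $h\kappa/\epsilon^2\le\Delta$. Run Algorithm 1 and convert its output back to the original lengths. Propositions 1 and 2, with Lemma 4, give (i). With Lemma 5 they give the cost $(1+4\gamma)\bar C+O_r(\Delta/\gamma)$. Taking $\gamma=\frac12\sqrt{\Delta/(\bar C+\Delta)}$ gives (ii). □

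## 5 Approximation guarantee under a budget

It remains to find a good mixture. The $k$-TSP asks for a shortest closed walk that visits at least $k$ vertices. It has a 2-approximation on every network (Garg 2005). It has a randomized polynomial-time approximation scheme on planar and minor-free networks (Le 2026, Theorem 3).

The following lemma uses the familiar device of driving an online gradient method with an approximate linear oracle; see Kakade et al. (2009).

**Lemma 6.** Let $\delta\in(0,1/10]$ and $B\ge\Delta(1)/\delta$. Suppose that a $\beta$-approximation for the $k$-TSP is available on $G$ with arbitrary leaves attached. Using polynomially many calls to it, one can compute a mixture with
$$\bar C\le\beta(1+2\delta)B\qquad\text{and}\qquad\phi(\boldsymbol A_0+\bar{\boldsymbol X})\ge(1-4\delta)\,\mathrm{OPT}.$$
If the approximation algorithm is randomized, the first inequality always holds and the second holds with high probability.

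**Theorem 2.** Fix $\epsilon\in(0,1)$ and $r\ge3$. Suppose that either

(i) $G$ is planar and $B\ge C\Delta(\kappa/\epsilon^2)/\epsilon$, or

(ii) $G$ is $K_r$-minor-free and $B\ge C_r\Delta(\kappa/\epsilon^2)/\epsilon^2$,

where $C$ and $C_r$ are sufficiently large constants. For every information function $\phi$, a randomized polynomial-time algorithm returns a plan of cost at most $B$ that, with high probability, satisfies
$$\phi(\boldsymbol A_0+\boldsymbol X_S)\ge(1-\epsilon)\,\mathrm{OPT}.$$

*Proof.* Let $\delta=\epsilon/10$, and apply Lemma 6 with $\beta=1+\delta$. Replace the resulting random plan by the empty plan with probability $5\delta$. The expected cost is now at most
$$(1-5\delta)(1+\delta)(1+2\delta)B\le(1-\delta)B.$$
By concavity and nonnegativity of $\phi$, the value is at least $(1-5\delta)(1-4\delta)\mathrm{OPT}$.

Apply Theorem 1 with accuracy $\delta$. Since $\Delta(\kappa/\delta^2)\le100\Delta(\kappa/\epsilon^2)$, the threshold makes the additional cost at most $\delta B$. By monotonicity and homogeneity, the final value is at least $(1-\delta)(1-5\delta)(1-4\delta)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$. □

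**Corollary 1.** Suppose that the sites and the depot form a set of diameter $D$ in the Euclidean plane, with straight-line travel. Then the conclusion of Theorem 2 holds whenever $B\ge C(D\sqrt\kappa/\epsilon^2+c_{\max}\kappa/\epsilon^3)$.

*Proof.* Draw all segments between the given points and place a vertex at each crossing. This is a planar network of polynomial size that preserves the distances between the given points. Its vertices lie in a square of side $D$. Any $m+1$ points in this square have a tour of length $O(D\sqrt m)$ (Few 1955), so $\Delta(m)=O(D\sqrt m+mc_{\max})$. □

## 6 Arbitrary networks

On an arbitrary network, cheap divisions need not exist. We can still delete stretches of the current route and add stretches of another. The resulting overlap is harmless when all marginals are small.

**Lemma 7.** Suppose that every vertex is within distance $h$ of $o$, that $c_{\max}\le h$, and that $x_i\le\epsilon/32$ for all $i$. Then one can compute a plan that satisfies (2), uses only experiments with $x_i>0$, and costs at most $\bar C+O(h\kappa/\epsilon^3)$.

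We apply this lemma repeatedly, in the manner of the continuous greedy method (Calinescu et al. 2011).

**Theorem 3.** Let $G$ be any network, let $\epsilon\in(0,1)$, and let $B\ge C\Delta(\kappa/\epsilon^4)/\epsilon$. For every information function, one can compute in polynomial time a plan of cost at most $B$ and value at least $(1-e^{-1/2}-\epsilon)\mathrm{OPT}$.

*Proof.* Let $\delta=\epsilon/10$, and take the mixture of Lemma 6 with $\beta=2$. Apply Lemma 3 with $m=\lceil\kappa/\delta^4\rceil$. Put $\nu=(1-3\delta)/2$, $N=\lceil32/\delta\rceil$ and $t=\nu/N$.

We build sets $\emptyset=S_0\subseteq\dots\subseteq S_N$. Given $S_j$, consider the mixture that equals $(R\setminus S_j,W')$ with probability $t$ and is empty otherwise. Give it the prior $t(\boldsymbol A_0+\sum_{i\in S_j}x_i\boldsymbol A_i)$. Its prior and expected information sum to $t\boldsymbol H$, so the trace condition of Section 3 still holds with $\kappa$. Its marginals are at most $\delta/32$.

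Lemma 7, with accuracy $\delta$, returns a set disjoint from $S_j$. Adding it to $S_j$ gives $S_{j+1}$, with
$$\boldsymbol X_{S_{j+1}}\succeq\boldsymbol X_{S_j}+t\sum_{i\notin S_j}x_i\boldsymbol A_i-\delta t\boldsymbol H\succeq(1-t)\boldsymbol X_{S_j}+t(\bar{\boldsymbol X}-\delta\boldsymbol H).$$
By induction, $\boldsymbol X_{S_N}\succeq\alpha(\bar{\boldsymbol X}-\delta\boldsymbol H)$, where $\alpha=1-(1-t)^N\ge1-e^{-\nu}$. Hence $\boldsymbol A_0+\boldsymbol X_{S_N}\succeq\alpha(1-\delta)\boldsymbol H$. The value is at least
$$\alpha(1-\delta)(1-4\delta)\mathrm{OPT}\ge(1-e^{-1/2}-\epsilon)\mathrm{OPT}.$$

Concatenate the $N$ walks and restore the original lengths. The cost is at most
$$\nu\bar C+O(h\kappa/\delta^4)+2\Delta(m)\le(1-\delta)B+O(\Delta(m))\le B.\qquad\square$$

## 7 Lower bounds

We first show that $\Delta(d)$ is the correct scale, both for rounding and for the threshold.

**Proposition 3.** Let $\boldsymbol A_0=0$.

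(i) On every network and for every $d$, there are experiments and a mixture such that each plan satisfying (2), for any $\epsilon<1$, costs at least $\bar C+\Delta(d)-\Delta(1)$.

(ii) For the D-criterion on planar networks with $B\ge\Delta(d)/2$, it is NP-hard to decide whether $\mathrm{OPT}>0$.

*Proof.* For (i), place $d$ experiments of equal cost, with $\boldsymbol A_i=\boldsymbol e_i\boldsymbol e_i^\top$, so that they occupy a set attaining the maximum in $\Delta(d)$. The uniform mixture of the $d$ single-experiment plans has $\bar C\le\Delta(1)$ and $\bar{\boldsymbol X}=\boldsymbol I/d$. A plan satisfying (2) must perform all $d$ experiments, so it costs at least $\Delta(d)$.

For (ii), take a connected planar graph with $d\ge3$ vertices and unit lengths. Place a free experiment $\boldsymbol e_i\boldsymbol e_i^\top$ at vertex $i$, and set $B=d$. Doubling a spanning tree shows that $\Delta(d)\le2d$. We have $\mathrm{OPT}>0$ exactly when the graph is Hamiltonian, which is NP-hard to decide (Garey et al. 1976). □

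Thus, for fixed $\epsilon$, the additive term in Theorem 1(i) is optimal up to a constant on every planar network with $\Delta(d)\ge2\Delta(1)$. The next result shows that the restriction on the network is also needed.

**Proposition 4.** There is a constant $\xi>0$ and a family of networks and mixtures, with $d=3$, $\boldsymbol A_0=0$, $\Delta(m)\le2m$ and $\bar C\to\infty$, in which no plan has both $\boldsymbol X_S\succeq(1-\xi)\bar{\boldsymbol X}$ and cost at most $(1+\xi)\bar C$.

Together with Theorem 1, this gives a dichotomy. A minor-closed class of networks admits nearly lossless rounding at large budgets if and only if it omits some graph.

## 8 Conclusion

On planar and minor-free networks, optimal design with travel costs can be approximated to any fixed accuracy once the budget pays for a constant multiple of the worst-case cost of $d$ experiments. The reason is that the information matrices of long routes form a nearly convex set, up to domination, and interchanges of regions make this convexity constructive.

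We have not optimized the constants, and we do not claim that the powers of $\epsilon$ are the best possible. On arbitrary networks, a gap remains between our ratio $1-e^{-1/2}\approx0.393$ and the ratio $1/2-\epsilon$ known for linear rewards. By Proposition 4, it cannot be closed by lossless rounding of arbitrary mixtures.

## A Proofs

### A.1 Proofs from Section 3

*Proof of Lemma 1.* Form a multigraph from the traversals of $W$ outside $P$, the traversals of $W'$ inside $P$, and one copy of $T_P$. At a vertex outside $T_P$, either all edges of the two walks belong to $P$ or none does, so its degree is even. All odd vertices therefore lie in the connected graph $T_P$. Adding a suitable subset of the edges of a spanning tree of $T_P$ makes every degree even.

Let $i\in R\cap P$, and follow $W'$ from $u_i$ until it first meets $T_P$. This happens because $o\in T_P$. By induction, every earlier vertex is touched by $P$ and by no other pack, so the next edge belongs to $P$. Hence $u_i$ is connected to $o$ in the multigraph.

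Likewise, for $i\in S\setminus P$, the walk $W$ leads from $u_i$ to $T_P$ through vertices that $P$ does not touch, and hence through edges outside $P$. An Euler tour of the component of $o$ is the required walk. □

*Proof of Lemma 2.* By a change of coordinates, assume $\boldsymbol Z=\boldsymbol I$. The eigenvalues of $\boldsymbol P$ are nonnegative and sum to $s<1$. So $\boldsymbol Y=\boldsymbol I-\boldsymbol P\succ0$ and $\det\boldsymbol Y\ge1-s$. Since $\boldsymbol Y^{-1}\succeq\boldsymbol I$,
$$\det(\boldsymbol Y+\boldsymbol Q)=\det\boldsymbol Y\cdot\det(\boldsymbol I+\boldsymbol Y^{-1/2}\boldsymbol Q\boldsymbol Y^{-1/2})\ge(1-s)\big(1+\operatorname{tr}(\boldsymbol Y^{-1}\boldsymbol Q)\big)\ge(1-s)(1+t).\qquad\square$$

### A.2 Proofs from Section 4

*Proof of Lemma 3.* Starting from $\{o\}$, repeatedly choose a new vertex farthest from those already chosen. Stop after $m$ choices, or when all vertices are chosen. Let $\rho$ be the largest distance from a vertex to the chosen set. If $\rho>0$, the $m+1$ chosen vertices are pairwise at distance at least $\rho$, so $m\rho\le\Delta(m)$.

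Take a minimum spanning tree of the chosen vertices in the shortest-path metric, and let the subgraph be the union of the corresponding paths. It is connected, contains $o$, and has length at most $\Delta(m)$. Once it is free, every vertex is within distance $\rho\le h$ of $o$.

Deleting pairs of traversals reduces any closed walk to one with the same vertices that uses each edge at most twice. Restoring the lengths then adds at most $2\Delta(m)$. □

*Proof of Lemma 4.* We use a standard fact (see Eppstein 2000). Given a rooted spanning tree of a planar graph, one can compute a tree decomposition in which each bag is contained in the union of three tree paths to the root. Apply this to a shortest-path tree rooted at $o$. Each bag then lies in a connected subgraph of length at most $3h$ containing $o$.

By duplicating bags, we may assume that the decomposition tree is rooted, that each node has at most two children, and that each experiment $i$ has its own node whose bag contains $u_i$. Assign each edge to a node whose bag contains both of its ends.

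Process the tree from the leaves upward. Cut the edge above a node whenever the weight still attached at or below it is at least 1. There are at most $\Omega$ cuts, and each part has weight at most 3. The parts define the packs.

A boundary vertex of a pack occurs in bags both inside and outside its part. It therefore occurs in both end bags of a cut edge incident to that part. For each cut edge, add the subgraph associated with one end bag to the connectors of both adjacent parts. Then $\sum_P2\ell(T_P)\le2\cdot2\cdot3h\,\Omega$. □

*Proof of Lemma 5.* We use two results on $K_r$-minor-free graphs. Such a graph of treewidth $t$ has a square grid minor of side $\Omega_r(t)$ (Demaine & Hajiaghayi 2008). A tree decomposition of it of width $O_r(t)$ can be found in polynomial time (Feige et al. 2008). The counting in Step 3 follows the idea of Frederickson (1987).

*Step 1: Clusters.* Let $F$ be the subgraph traced by the two walks, and let $L=\ell(F)\le\ell(W)+\ell(W')$. Make each endpoint of an edge of $F$ longer than $h$ a *marked* singleton cluster.

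Take a spanning tree of each component of $F$ minus the marked clusters. If one has length at least $h$, grow a subtree of it with length in $[h,2h]$, make this subtree a marked cluster, and repeat. When this is no longer possible, the remaining components become *unmarked* clusters.

There are $N\le2L/h$ marked clusters. Every cluster lies, together with $o$, in a connected subgraph of $G$ of length at most $3h$.

Contract each cluster to a node. For each experiment $i\in S\cup R$, attach a leaf of weight $\omega_i$ to the cluster containing $u_i$. The resulting graph $Q$ is $K_r$-minor-free, and deleting its marked nodes leaves a forest. A grid of side $j$ contains $\lfloor j/2\rfloor^2$ disjoint cycles. Hence any subgraph of $Q$ with $N'$ marked nodes has treewidth $O_r(\sqrt{N'+1})$.

*Step 2: Recursive separation.* Start with the single piece $Q$. Suppose that a piece has weight greater than 3 and has $N'$ marked nodes. From a tree decomposition, obtain a separator of at most $b\sqrt{N'+1}$ nodes, where $b=O_r(1)$, whose removal leaves components of at most half the weight.

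Replace each experiment leaf in the separator by its neighbor. This preserves the property, since a leaf has weight at most 1. Group the components into two sides, each with at most two thirds of the weight. Give both sides a marked copy of the separator, and give edges inside the separator to one side. Continue until all pieces have weight at most 3.

Each final piece defines a pack, consisting of its experiments and the edges of $F$ represented by its edges. Edges inside a cluster go to any one final piece containing that cluster. A boundary vertex of a pack lies in a cluster that its piece shares with another final piece.

Let $s$ be the total size of all separators. A cluster used in $j\ge1$ separators lies in $j+1\le2j$ final pieces. So there are connectors with
$$\sum_P2\ell(T_P)\le2\cdot2s\cdot3h=12hs.$$

*Step 3: Bounding $s$.* Each separator node increases the total number of marked nodes by at most two. Thus any family of pieces, none descended from another, has at most $N+2s$ marked nodes in total.

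For $j\geq0$, the pieces with weight in $(3(3/2)^j,\,3(3/2)^{j+1}]$ form such a family, and there are at most $(2/3)^j\Omega$ of them. By the Cauchy–Schwarz inequality,
$$s\le\sum_{j\ge0}b\sqrt{(2/3)^j\,\Omega\,(N+2s+\Omega)}\le6b\sqrt{\Omega(N+2s+\Omega)}.$$
Hence $s=O_r(\sqrt{\Omega N}+\Omega)$, and
$$12hs=O_r\big(\sqrt{h\Omega L}+h\Omega\big)\le\gamma L+O_r(h/\gamma)\,\Omega.\qquad\square$$

### A.3 Proofs from Section 5

*Proof of Lemma 6.* Try every pair $(B_1,B_2)$ of positive integer multiples of $\delta B$ with $B_1+B_2\le(1+2\delta)B$, and return the mixture of largest value. For a fixed pair, let $\mathcal P$ be the convex hull of the indicator vectors of sets $S$ that can be visited within length $B_1$ and have $c(S)\le B_2$.

Put $f(\boldsymbol y)=\phi(\boldsymbol A_0+\sum_iy_i\boldsymbol A_i)$, scaled so that $f(\boldsymbol1)=1$. This function is concave and monotone, and $f(\alpha\boldsymbol y)\ge\alpha f(\boldsymbol y)$ for $\alpha\in[0,1]$. Let $\boldsymbol x^*$ maximize $f$ on $\mathcal P$, with value $f^*$. Since $\delta B\ge\Delta(1)$, every singleton is feasible. So $\boldsymbol1/n\in\mathcal P$ and $f^*\ge1/n$. For at least one pair, $f^*\ge\mathrm{OPT}$.

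*Step 1: A linear oracle.* Given $\boldsymbol\lambda\ge0$, we find a plan $(R,W')$ with
$$\ell(W')\le\beta B_1\qquad\text{and}\qquad\lambda(R)\ge(1-\delta)\max_{\boldsymbol x\in\mathcal P}\boldsymbol\lambda^\top\boldsymbol x.$$
We may assume $\boldsymbol\lambda\neq0$. Round each $\lambda_i$ down to a multiple of $\delta\max_j\lambda_j/n$. This loses at most a fraction $\delta$ of the maximum, because singletons are feasible. After scaling, the rewards are integers of size at most $n/\delta$.

Represent each unit of reward by $|V|+1$ leaves at distance zero from its location, so that original vertices cannot make up for a missing unit. Force a visit to $o$ by giving it more leaves than there are other vertices. Run the $k$-TSP algorithm for every reward level, and keep the walk of largest reward among those of length at most $\beta B_1$. A randomized algorithm is repeated so that all calls succeed with high probability.

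*Step 2: Online gradient steps.* Let
$$Y=\{\boldsymbol y\in[\delta/(2n),1]^n:\boldsymbol c^\top\boldsymbol y\le B_2\},\qquad\Lambda=4n/\delta^2.$$
At $\boldsymbol y\in Y$, a supergradient $\boldsymbol g$ of $f$ on $\mathbb R^n_+$ satisfies $\boldsymbol g\ge0$ and $\boldsymbol g^\top\boldsymbol y\le f(\boldsymbol y)-f(\boldsymbol 0)\le1$. Thus $\|\boldsymbol g\|_1\le2n/\delta$.

In round $t$, let $\boldsymbol x_t$ be the indicator vector returned by the oracle for $\boldsymbol\lambda_t$. Update $\boldsymbol y_t\in Y$ by projected ascent on $f(\boldsymbol y)-\boldsymbol\lambda_t^\top\boldsymbol y$. Update $\boldsymbol\lambda_t\in[0,\Lambda]^n$ by projected descent on $\boldsymbol\lambda^\top(\boldsymbol x_t-\boldsymbol y_t)$.

After $T$ rounds, the average regret of this method is at most a constant times the diameter of the domain times the gradient bound, divided by $\sqrt T$ (Zinkevich 2003). So after $\operatorname{poly}(n/\delta)$ rounds, both average regrets are at most $\rho=\delta/(2n)$. Let $\bar{\boldsymbol x}$ and $\bar{\boldsymbol y}$ be the averages of the iterates.

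*Step 3: The guarantee.* The point $\boldsymbol y^\circ=(1-\delta)\big((1-\delta)\boldsymbol x^*+\delta\boldsymbol1/n\big)$ lies in $Y$. It satisfies $f(\boldsymbol y^\circ)\ge(1-2\delta)f^*$, and $\boldsymbol\lambda_t^\top\boldsymbol y^\circ\le\boldsymbol\lambda_t^\top\boldsymbol x_t$ for all $t$. Concavity and the two regret bounds give
$$f(\bar{\boldsymbol y})\ge f(\boldsymbol y^\circ)-\frac1T\sum_t\boldsymbol\lambda_t^\top(\boldsymbol x_t-\boldsymbol y_t)-\rho\ge f(\boldsymbol y^\circ)+\Lambda\|(\bar{\boldsymbol y}-\bar{\boldsymbol x})_+\|_1-2\rho.$$
Since $2\rho\le\delta f^*$, we get $f(\bar{\boldsymbol y})\ge(1-3\delta)f^*$. Since $f(\bar{\boldsymbol y})\le1$, we also get $\|(\bar{\boldsymbol y}-\bar{\boldsymbol x})_+\|_1\le2/\Lambda=\delta^2/(2n)$. Therefore $\bar{\boldsymbol x}\ge(1-\delta)\bar{\boldsymbol y}$.

Take the uniform mixture of the oracle's plans. Using one common uniform random variable, omit experiments so that the marginals become $\min\{\bar x_i,(1-\delta)\bar y_i\}$. The expected cost is at most $\beta B_1+B_2$, even if an oracle call failed. If none failed, the value is $f((1-\delta)\bar{\boldsymbol y})\ge(1-4\delta)f^*$. □

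### A.4 Proofs from Sections 6 and 7

*Proof of Lemma 7.* Run Algorithm 1 with $w=2h$ and two changes.

First, every large experiment with $y_i>\eta$ is now mandatory. By (4), there are $O(\kappa/\epsilon^3)$ of these, so step 5 costs $O(h\kappa/\epsilon^3)$. The bounds (4) and Proposition 1 remain valid. Since $x_i\le\eta$, every experiment with $\boldsymbol M_i\ne0$ has $y_i\le\eta$.

Second, replace the pack interchanges for $(R,W')$ by the following moves. Order the experiments of $S$ along $W$, and those of $R\setminus S$ along $W'$. Cut each walk into consecutive stretches, ending a stretch as soon as the weight of its experiments reaches 1. There are at most $\Omega+2\leq n+2$ stretches, each of weight at most 2.

A move either deletes a stretch of $W$ and restores its heavy experiments by detours, or adds a stretch of $W'$. In both cases the two ends of the stretch are joined to $o$, with extra length at most $w$.

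Steps 1 and 2 in the proof of Proposition 2 give (5) for every stretch, with $R\setminus S$ in place of $R$ and $w$ in place of $2\ell(T_P)$. Summing gives (6) with $\gamma=0$, with $R\setminus S$ in place of $R$, and with $5w$ in place of $w$. Now $a(R\setminus S)\le a(R)$ and $c(R\setminus S)\le c(R)$, while
$$\mathbb E\,\tau(R\setminus S)=\bar\tau-\sum_{i\in S}y_i\tau_i\ge\bar\tau-\eta\,\tau(S).$$
As $14\eta\le\theta$, the expected bracket is still at most (7), and hence at most $2\kappa$. The cost before step 5 is therefore at most $\bar C'+5w+2\mu\kappa$. □

*Proof of Proposition 4.* We use the diamond gadget of Papadimitriou & Steiglitz (1978). It is the cycle $1,2,\dots,8$ with the chord $\{2,6\}$, and each odd vertex has one external edge.

Suppose that all eight vertices have degree two in an acyclic subgraph. The paths $3,4,5$ and $7,8,1$ are then forced. The chord must be used, as otherwise the whole 8-cycle is present. Of the four ways to complete the degrees of 2 and 6, two create a cycle. The other two give the paths
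$$1,8,7,6,2,3,4,5\quad(\text{red mode})\qquad\text{and}\qquad3,4,5,6,2,1,8,7\quad(\text{blue mode}).$$
Exactly the external edges at the two ends of the path are used.

Take an expander on $q$ nodes that is the union of two Hamiltonian cycles, one red and one blue. Such graphs exist for arbitrarily large $q$, with edge expansion bounded below by a positive constant (Friedman 2008). Orient both cycles and replace each node by a diamond. Replace each red arc by a red vertex adjacent to vertex 5 of its tail and vertex 1 of its head. Treat blue arcs in the same way, using vertices 7 and 3. Join a depot to all vertices, and give every edge length 1. Then $\Delta(m)\le2m$ when experiments are free.

Place a free experiment with vector $\boldsymbol e_1$, $\boldsymbol e_2$ or $\boldsymbol e_3$ at each diamond vertex, red vertex or blue vertex, respectively. One route of length $9q+1$ visits all diamond and red vertices. Another visits all diamond and blue vertices. Their uniform mixture has $\bar C=9q+1$ and $\bar{\boldsymbol X}=\operatorname{diag}(8q,q/2,q/2)$.

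Suppose that a plan has $\boldsymbol X_S\succeq(1-\xi)\bar{\boldsymbol X}$ and cost at most $(1+\xi)\bar C$. Identify experiments with their vertices. Then $|S|\ge9(1-\xi)q$, and $S$ misses at most $8\xi q$ diamond vertices.

List $S$ in order of first visits. Nonadjacent vertices are at distance 2, so only $O(\xi q+1)$ consecutive pairs are nonadjacent. The adjacent consecutive pairs form an acyclic subgraph. Call a vertex of $S$ *defective* if its degree in this subgraph is less than two. There are $O(\xi q+1)$ defective vertices.

Call a diamond *good* if all its vertices lie in $S$ and none of its vertices or neighbors is defective. All but $O(\xi q+1)$ diamonds are good, and each good diamond has a mode. If a good diamond is red, its two red neighbors have degree two. Any good diamond on the other side of them is then red as well. The same holds for blue.

Hence no edge of the expander joins a good red diamond to a good blue one. By expansion, the smaller class, say red, has $O(\xi q+1)$ members. A red vertex of $S$ next to a good diamond forces that diamond to be red. So $S$ contains only $O(\xi q+1)$ red vertices. For small enough $\xi$ and large $q$, this is fewer than the required $(1-\xi)q/2$. □
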